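# The Number of Integrators Needed for Parameter Estimation Under Finite and Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast adaptive laws store a matrix, at the cost of order $N^2$ integrators for a regressor of dimension $N$. This paper proves that the cost is unavoidable. A continuous estimator of an $N\times m$ parameter can converge under every finite excitation if and only if it has at least $Nm+N(N+1)/2$ integrators. For one output and excitation with condition number $\kappa$, the best worst-case relative error is exactly $(\kappa-1)/(\kappa+1)$, that of one gradient step, for every integrator count from $N$ to $\lfloor N^2/4\rfloor-1$. Under persistent excitation, consider smooth time-invariant or periodic laws whose learning rate is generated by $o(N^2)$ integrators ranging over a compact convex set. As $N\to\infty$, these laws cannot improve on a fixed-gain gradient law, either in convergence rate or in tracking time-varying parameters, and the constants match. Their tracking error grows like $\kappa$, while a full matrix attains $\sqrt\kappa$. The bounds allow arbitrarily large gains and infinite precision.

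## I. Introduction

The gradient law of adaptive control uses one integrator per unknown parameter and converges exponentially under persistent excitation [2]. It is slow when some directions are excited much less than others, and it stalls when the excitation ends. The established remedies include least squares, regressor extension [3], [4], and concurrent and combined learning [5], [6]. Each stores order $N^2$ numbers.

Gaudio, Annaswamy, Lavretsky and Bolender [1] treat this cost as a design criterion. They use a matrix of time-varying learning rates to estimate time-varying parameters under finite and persistent excitation. They count its $N(N+1)$ additional integrators and present that count as an advantage over earlier schemes. High-order tuners [7] seek faster learning with only $O(N)$ integrators. This raises the question of how few integrators a fast estimator can have.

Two groups of earlier lower bounds are close to this question. The first fixes the structure of the algorithm. Chitour, Mason and Prandi [8] determine the order of the worst decay rate of the gradient law under persistent excitation. The factor $(\kappa-1)/(\kappa+1)$ is the best certifiable rate of linear time-invariant methods with sector-bounded gradients [9]. It is also the worst rate of conjugate gradients with variable preconditioning [10]. In these settings the algorithm cannot learn from the regressor itself.

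The second group counts bits. Following Raz [11], Dagan, Kur and Shamir [12] show that one-pass regression requires order $N^2$ bits. Related tradeoffs hold for Gaussian regression [13], [14] and for feasibility problems [15]. An integrator can hold arbitrarily many bits, so these results do not bound the order of an adaptive law.

We restrict the number of integrators and leave the structure and precision free. The results are 1) the exact number of integrators needed for convergence under finite excitation, 2) the exact worst-case error when fewer than about half of them are available, and 3) lower bounds on the convergence factor and the tracking error under persistent excitation, with sharp constants.

Several ingredients are borrowed. Splitting the data into two batches and confusing two versions of the first is the strategy of [12]. Topological bounds on continuous encodings are classical [16], and are applied to exact memory states in [17]. Our use of the positive and negative parts of a matrix parallels the topological Radon theorem [18]. Convex hulls of reachable states are a standard tool for switched systems [19].

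Section II collects notation and topological tools. Section III defines the estimators and the performance criteria, and Section IV gives the laws that attain the bounds. Section V contains the main theorems. Sections VI and VII give an example and the remaining questions.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. A real symmetric matrix is written $S=S_+-S_-$, where $S_\pm\ge0$ and $S_+S_-=0$. The maps $S\mapsto S_\pm$ are continuous, and $(-S)_+=S_-$. Regressors $\phi:[0,\infty)\to\mathbb R^N$ are bounded and piecewise continuous. The lemmas are proved in the appendix.

**Definition 1.** A regressor is *finitely exciting* (FE) if $\int_0^{t_1}\phi\phi^Tdt>0$ for some $t_1$.

**Definition 2.** Fix $T>0$ and $0<\alpha<\beta$. The window $[jT,(j+1)T]$ is *admissible* if
$$\alpha I\le\int_{jT}^{(j+1)T}\phi\phi^Tdt\le\beta I.\tag{1}$$
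A regressor is *persistently exciting* (PE) if the windows $j=0,1,\dots$ are all admissible.

A PE regressor also satisfies the usual sliding-window condition, with window length $2T$ and bounds $\alpha$ and $3\beta$. Put
$$\kappa=\frac\beta\alpha,\qquad c=\frac{\alpha+\beta}2,\qquad \rho_0=\frac{\kappa-1}{\kappa+1}=\cos\delta,\qquad 0<\delta<\frac\pi2 .$$
Then $\alpha=c(1-\cos\delta)$, $\beta=c(1+\cos\delta)$, $\sin\delta=2\sqrt\kappa/(\kappa+1)$ and $\kappa=\cot^2(\delta/2)$.

**Definition 3.** On each compact time interval, fix a smooth function $\psi$ that vanishes near the endpoints and satisfies $\int\psi\psi^Tdt=I$. Translated intervals use translates of $\psi$. For a symmetric $G\ge0$, the *pulse* $G$ is the regressor $\phi=G^{1/2}\psi$.

A pulse depends continuously on $G$, satisfies $\int\phi\phi^Tdt=G$, and is orthogonal to $\ker G$ at every time.

We use the Borsuk–Ulam theorem [20] in the following form. A continuous map from a sphere centered at the origin of a real normed space of dimension greater than $d$ into $\mathbb R^d$ takes equal values at some pair $\pm X$. We also need a version that supplies a fixed point at the same time.

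**Lemma 1.** Let $M$ be prime and $\omega=e^{2\pi i/M}$. Let $\mathbb S$ be the unit sphere of a normed space $V$ of complex dimension $q$, and let $K$ be a nonempty compact convex subset of a Euclidean space. Let $U:\mathbb S\times K\to\mathbb R^D$ and $R:\mathbb S\times K\to K$ be continuous. If $(M-1)D<2q$, there is a pair $(X,p)$ such that
$$U(X,p)=U(\omega X,p)=\dots=U(\omega^{M-1}X,p),\qquad p=\frac1M\sum_{l=0}^{M-1}R(\omega^lX,p).$$

When $K$ is a point, this is a known Borsuk–Ulam theorem for cyclic groups (cf. [20], [21]).

## III. A General Class of Parameter Estimators

The measured signals are $\phi(t)$ and $y(t)=\theta^{*T}(t)\phi(t)$, where $\theta^*(t)\in\mathbb R^{N\times m}$ is unknown. An *estimator with $d$ integrators* is a system
$$\dot x=f(t,x,\phi,y),\qquad \theta=h(t,x,\phi,y),\qquad x(0)=x_0\in\mathbb R^d.\tag{2}$$
Resets $x(jT)=g_j(x(jT^-))$, $j\ge1$, are allowed. The designer may know $\alpha,\beta,T$ and bounds on the parameter. We write $\tilde\theta=\theta-\theta^*$.

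**Assumption 1 (Continuity).** The maps $f$ and $g_j$ are continuous, $f$ is locally Lipschitz in $x$, and solutions exist for all time.

Theorem 1 needs only this assumption, which places no condition on $h$. Theorem 2 also uses the next one.

**Assumption 2 (Smoothness).** The maps $f$, $h$ and $g_j$ have continuous first derivatives with respect to $(x,y)$.

**Definition 4.** The estimator has *regressor memory* $d_\phi$ if its initial states lie in a $d_\phi$-dimensional affine subspace $\mathcal A\subset\mathbb R^d$ that is invariant under the flow and the resets whenever $y\equiv0$.

One may always take $d_\phi=d$, but it is often much smaller. For a law
$$\dot\theta=-\Gamma(p)\phi(\theta^T\phi-y)^T,\qquad \dot p=F(p,\phi),$$
one can take $\mathcal A=\{\theta=0\}$, so $d_\phi$ counts only the integrators that generate the learning rate. Momentum states that remain zero when $y\equiv0$ are not counted. Thus a high-order tuner without regressor filters has $d_\phi=0$, whatever its order.

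For long horizons we use one more assumption. It covers time-invariant laws whose learning-rate states may start anywhere in a compact convex set and are kept there.

**Assumption 3 (Periodicity and confinement).** The map $f$ is $T$-periodic in $t$, and $g_j$ does not depend on $j$. The allowed initial states form a nonempty compact convex set $K\subset\mathcal A$. If $x(0)\in K$, $y\equiv0$ and the first window is admissible, then $x(T)\in K$.

*Remark 1.* The class includes the unfiltered error model $\dot e=Ae+B\tilde\theta^T\phi$, $e\in\mathbb R^n$, of [1]. Since $\dot e=Ae+B(\theta^T\phi-y)$, appending $e$ to the state of a locally Lipschitz adaptive law gives an estimator (2) with $n$ more integrators. If $e(0)=0$ and $\theta=0$ on $\mathcal A$, the regressor memory is unchanged.

### A. Problem Formulation

Fix $\theta^*_{max}>0$. We consider three criteria, with $m=1$ in the last two.

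1. An estimator is *FE-convergent* if $\tilde\theta(t)\to0$ for every FE regressor and every constant parameter with $\|\theta^*\|<\theta^*_{max}$.

2. Its *residual* is $\mathcal E=\sup\limsup_{t\to\infty}\|\tilde\theta(t)\|/\theta^*_{max}$. The supremum is over constant parameters with $\|\theta^*\|\le\theta^*_{max}$ and regressors that are admissible on $[0,T]$ and vanish afterwards.

3. It satisfies the *bound $(a,b)$ at horizon $J\ge1$* if
$$\|\tilde\theta(JT)\|\le a\|\theta^*(0)\|+b\nu\tag{3}$$
for every allowed initial state, every PE regressor, every $\nu\ge0$, and every $\nu$-Lipschitz parameter with $\|\theta^*(t)\|\le\theta^*_{max}$.

In (3) the origin is the prior estimate. Thus $a$ measures the decay of the initial error, and $b$ measures the effect of parameter variation.

## IV. Update Laws That Attain the Bounds

The following laws are standard, and all their states start at zero. For finite excitation, use regularized least squares,
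$$\dot\Omega=\phi\phi^T,\qquad \dot Z=\phi y^T,\qquad \theta=(\Omega+e^{-t}I)^{-1}Z,\tag{4}$$
or a single gradient step,
$$\dot\theta=c^{-1}\phi y.\tag{5}$$
For persistent excitation, hold $\theta=\theta_j$ during window $j$ and update it by one of
$$\theta_{j+1}=\theta_j+c^{-1}\int\phi\,(y-\phi^T\theta_j)\,dt,\tag{6}$$
$$\theta_{j+1}=\Big(\int\phi\phi^Tdt\Big)^{-1}\int\phi y\,dt.\tag{7}$$
The integrals run over the window and are reset at its end. In (7), extend the inverse smoothly outside the set of matrices allowed by (1). Then (6) and (7) satisfy Assumptions 1–3 with $K=\{0\}$.

**Lemma 2.** The following hold.

1. Law (4) is FE-convergent and has $Nm+N(N+1)/2$ integrators.
2. Law (5) has $N$ integrators and $\mathcal E\le\rho_0$.
3. Law (6) has $d_\phi=0$ and satisfies (3) with $a=\rho_0^J$ and $b=T\sum_{j<J}\rho_0^j$.
4. Law (7) has $d_\phi=N(N+1)/2$ and satisfies (3) with $a=0$ and $b=T\sqrt\kappa$.

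## V. Convergence and Tracking Analysis

### A. Finite Excitation

Let $x[G,\theta^*]$ be the state at time $T/2$ after the pulse $G$ on $[0,T/2]$, with constant parameter $\theta^*$. By Assumption 1 it is continuous in $(G,\theta^*)$. The data are unaffected if vectors in $\ker G$ are added to the columns of $\theta^*$. Hence
$$x[G,\theta^*+\Delta]=x[G,\theta^*]\quad\text{whenever }G\Delta=0.\tag{8}$$

**Lemma 3.** Suppose that $x[G_1,\theta_1]=x[G_2,\theta_2]$.

1. Let $\theta_1\ne\theta_2$ have norms less than $\theta^*_{max}$. If the column space of $\theta_1-\theta_2$ meets each of $\ker G_1$ and $\ker G_2$ only at zero, the estimator is not FE-convergent.
2. Let $m=1$ and $\|\theta_i\|\le\theta^*_{max}$. If some $G'\ge0$ satisfies $G'(\theta_1-\theta_2)=0$ and $\alpha I\le G_i+G'\le\beta I$ for $i=1,2$, then $\mathcal E\ge\|\theta_1-\theta_2\|/(2\theta^*_{max})$.

**Theorem 1.** Consider estimators with $d$ integrators that satisfy Assumption 1.

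**A)** An FE-convergent estimator exists if and only if
$$d\ge d_0:=Nm+\frac{N(N+1)}2 .$$

**B)** If $m=1$ and $N\le d<\lfloor N^2/4\rfloor$, the smallest possible residual is exactly $(\kappa-1)/(\kappa+1)$.

**C)** If $m=1$, $\kappa\ge16$ and $d\le d_0-2N-2$, every estimator has $\mathcal E\ge\sqrt{1-8/\kappa}$.

*Proof of A).* Sufficiency is Lemma 2-1). For necessity, suppose that an FE-convergent estimator has $d<d_0$. Let $\Xi$ be the open parameter ball and $e_1$ the first unit vector of $\mathbb R^m$. The state $x^0=x[0,\theta^*]$ does not depend on $\theta^*$.

We first find $\theta_c\in\Xi$ such that
$$x[G,\theta_c]\ne x^0\quad\text{for every }G\ge0,\ G\ne0.\tag{9}$$
If no pair $(G,\theta^*)$ with $G\neq0$ and $\theta^*\in\Xi$ gives the state $x^0$, any $\theta_c$ will do. Otherwise choose such a pair $(G_0,\theta_0)$ with $G_0$ of minimal rank. Take $u\notin\ker G_0$ small enough that $\theta_c=\theta_0+ue_1^T\in\Xi$.

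Suppose that $x[G,\theta_c]=x^0$ with $G\ne0$. If $G$ vanished on a neighborhood of $u$ in the affine space $u+\ker G_0$, it would vanish on $\mathbb Ru+\ker G_0$. Its rank would then be smaller than that of $G_0$, which is impossible. So there is $u'\in u+\ker G_0$, arbitrarily close to $u$, with $Gu'\ne0$. Also $G_0u'=G_0u\ne0$. The parameter $\theta_0'=\theta_c-u'e_1^T$ lies in $\Xi$, and (8) gives $x[G_0,\theta_0']=x^0=x[G,\theta_c]$. This contradicts Lemma 3-1), and (9) follows.

Now consider pairs $(S,Z)$, with $S$ a symmetric $N\times N$ matrix and $Z\in\mathbb R^{N\times m}$. They form a space of dimension $d_0$. On a sphere small enough that $\theta_c+Z\in\Xi$, apply the Borsuk–Ulam theorem to
$$(S,Z)\mapsto x\big[S_++\|Z\|I,\ \theta_c+Z\big].$$
This gives $(S,Z)\ne0$ with
$$x\big[S_++\|Z\|I,\ \theta_c+Z\big]=x\big[S_-+\|Z\|I,\ \theta_c-Z\big].$$
There are three cases.

- If $Z\ne0$, both pulses are positive definite and the parameters differ. This contradicts Lemma 3-1).
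- If $Z=0$ and $S$ is semidefinite, exactly one of $S_\pm$ is zero. This contradicts (9).
- If $Z=0$ and $S$ is indefinite, take small eigenvectors $u_+$ and $u_-$ with positive and negative eigenvalues. By (8), $x[S_+,\theta_c+u_-e_1^T]=x[S_-,\theta_c+u_+e_1^T]$. Neither $S_+$ nor $S_-$ annihilates $u_+-u_-$, which again contradicts Lemma 3-1).

*Proof of B).* The upper bound is Lemma 2-2). For a real $\lceil N/2\rceil\times\lfloor N/2\rfloor$ matrix $X$ with $\|X\|=1$, define
$$G_X=c\begin{bmatrix}\sin^2\!\delta\,I&-\sin\delta\cos\delta\,X^T\\-\sin\delta\cos\delta\,X&\cos^2\!\delta\,I\end{bmatrix}\ge0,\qquad G'=c\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$
Since $d<\lfloor N^2/4\rfloor$, some $X$ has $x[G_X,0]=x[G_{-X},0]$. Choose unit vectors with $Xv=u$ and $X^Tu=v$, and put $w_\pm=(\pm\cos\delta\,v,\ \sin\delta\,u)$. These are unit vectors, and
$$G_{\pm X}w_\pm=0,\qquad G'(w_+-w_-)=0,\qquad \|w_+-w_-\|=2\cos\delta .$$
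Moreover,
$$G_{\pm X}+G'=c\,(I+\cos\delta\,Y_\pm),\qquad Y_\pm=\begin{bmatrix}-\cos\delta\,I&\mp\sin\delta\,X^T\\\mp\sin\delta\,X&\cos\delta\,I\end{bmatrix}.$$
We have $Y_\pm^2=\cos^2\!\delta\,I+\sin^2\!\delta\operatorname{diag}(X^TX,XX^T)\le I$. So both sums lie between $\alpha I$ and $\beta I$. By (8), Lemma 3-2) applies to the parameters $\theta^*_{max}w_\pm$ and gives $\mathcal E\ge\cos\delta$.

*Proof of C).* Fix a unit vector $v$. The symmetric matrices with $Sv=0$ form a space of dimension $N(N-1)/2=d_0-2N>d+1$. On its sphere $\|S\|=1$, apply the Borsuk–Ulam theorem to
$$S\mapsto\big(x[\tfrac\beta2S_+,0],\ \lambda_{max}(S)\big).$$
The resulting $S$ has $x[\frac\beta2S_+,0]=x[\frac\beta2S_-,0]$, and it has unit eigenvectors $u_\pm$ with eigenvalues $\pm1$. Choose $\gamma$ with $\sin^2\gamma=16/\kappa$, and set
$$w_\pm=\pm\cos\gamma\,v+\sin\gamma\,u_\mp,\qquad w=\frac{w_+-w_-}{\|w_+-w_-\|},\qquad G'=\tfrac\beta2(I-ww^T).$$
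Then $\|w_\pm\|=1$, $S_\pm w_\pm=0$ and $\|w_+-w_-\|^2=4-2\sin^2\gamma$. Hence $(u_\pm^Tw)^2\ge\frac14\sin^2\gamma=4/\kappa$, and
$$\|u_\pm u_\pm^T-ww^T\|=\sqrt{1-(u_\pm^Tw)^2}\le1-2/\kappa .$$
Since $u_\pm u_\pm^T\le S_\pm\le I$, it follows that $\alpha I\le\frac\beta2S_\pm+G'\le\beta I$. By (8) and Lemma 3-2), $\mathcal E\ge\frac12\|w_+-w_-\|=\sqrt{1-8/\kappa}$. ∎

*Remark 2.* Part A) goes beyond a count of dimensions. For $m=1$, the data matter only through the affine subspace of consistent parameters, which has at most $(N+1)^2/4$ degrees of freedom. A continuous estimator nevertheless needs about twice that many integrators. Part C) shows that the transition is abrupt: with $2N+2$ fewer integrators than (4), the worst-case error falls by a fraction of only $O(1/\kappa)$.

*Remark 3.* Switching logic does not remove the quadratic cost. Lemma 3 does not use continuity. With (8), it shows that for an FE-convergent estimator the map $\Pi\mapsto x[\Pi,0]$ is injective on orthogonal projections of rank $\lfloor N/2\rfloor$. To see this, take small $w_1\in\ker\Pi_1\setminus\ker\Pi_2$ and $w_2\in\ker\Pi_2\setminus\ker\Pi_1$, and use $\theta_i=w_ie_1^T$. If the map is continuous on even one nonempty open set, invariance of domain gives $d\ge\lfloor N^2/4\rfloor$.

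### B. Persistent Excitation and Time-Varying Parameters

Under persistent excitation, one confusion of states is not enough, because later data can repair it. We therefore construct pulses whose kernels turn through a full circle while the regressor memory fails to register the angle.

Let $k=\lfloor N/2\rfloor$, and identify the first $2k$ coordinates of $\mathbb R^N$ with $z\in\mathbb C^k$. Let $V$ be the space of complex symmetric $k\times k$ matrices, with norm $|X|=\max_{\|z\|=1}|z^TXz|$. Its complex dimension is $k(k+1)/2$. Let $Q_X$ be the real symmetric $N\times N$ matrix of the quadratic form $\operatorname{Re}(z^TXz)$, and put
$$G_X(s)=\frac c2\big(I-Q_{e^{-2is}X}\big),\qquad s\in\mathbb R.$$

**Lemma 4.** If $|X|=1$, then:

1. $G_X(s)\ge0$ for all $s$.
2. $\alpha I\le G_X(s)+G_X(s')\le\beta I$ whenever $|\cos(s-s')|\le\cos\delta$.
3. There are orthonormal $v_1,v_2$ such that $v(s)=v_1\cos s+v_2\sin s$ lies in $\ker G_X(s)$ for all $s$.

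For an integer $M\ge2$, write $\eta=\pi/M$, $\mu=\tan(\eta/2)$, $L=\eta\mathbb Z$ and $L'=\delta+\eta\mathbb Z$.

**Lemma 5.** If $\cos\delta>\mu\sin\delta$, there are $\rho_1,\rho_2>0$ with the following properties.

1. For each $s\in L$, the vector $\rho_1v(s)$ lies in the convex hull of $v(L')$.
2. For each $s'\in L'$, the vector $\rho_2v(s')$ lies on a segment $[v(s_-),v(s_+)]$, where $s_\pm\in L$ and $|\cos(s_\pm-s')|\le\cos\delta$.
3. $\rho_1\rho_2\ge\cos\delta-2\mu\sin\delta$. If $\delta=\eta$, then $\rho_1\rho_2=\cos\delta$.

**Theorem 2.** Let $m=1$ and $N\ge2$. Suppose that an estimator satisfies Assumptions 1 and 2 and the bound $(a,b)$ at horizon $J$. Define
$$\sigma=\frac{8d_\phi}{N^2-1}\ \text{ if Assumption 3 holds},\qquad \sigma=\frac{8Jd_\phi}{N^2-1}\ \text{ otherwise}.$$
Then
$$a\ge\rho^J,\qquad b\ge T\,(1+\rho+\dots+\rho^{J-1})\tag{10}$$
holds in each of the following cases.

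**A)** $\sigma<1$ and $\displaystyle\rho=\frac{\kappa-1-16\sigma\sqrt\kappa}{\kappa+1}>0$.

**B)** $\rho=\rho_0$, and either $d_\phi=0$, or $\kappa=\cot^2\frac{\pi}{2M}$ for a prime $M\ge5$ with $(M-1)\sigma<1$.

In case B), the fixed-gain law (6) attains both bounds in (10).

*Proof.* **Step 1: choice of a prime.** Put $D=2d_\phi$ under Assumption 3, and $D=2Jd_\phi$ otherwise. Then
$$D\le\sigma(N^2-1)/4\le\sigma k(k+1).$$
Only this inequality is used below. If $d_\phi=0$, we may therefore argue with any small $\sigma>0$ and let $\sigma\to0$ at the end. So assume $\sigma>0$.

In case A), Bertrand's postulate gives a prime $M$ with $\frac12\lceil1/\sigma\rceil<M\le\lceil1/\sigma\rceil$. Thus $(M-1)\sigma<1$ and $\mu\le2/M\le4\sigma$. It follows that $\cos\delta-2\mu\sin\delta\ge\rho>0$. In case B), use the given prime. Then $\delta=\eta$, and $\cos\delta>\mu\sin\delta$ because $\delta+\eta/2<\pi/2$. In both cases Lemma 5 applies, and
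$$(M-1)D<k(k+1),\qquad \rho_1\rho_2\ge\rho.\tag{11}$$

**Step 2: hiding the angle.** Fix $\tau\in(0,T)$. Let $[s,s']$ denote the window made of the pulse $G_X(s)$ of length $\tau$, followed by the pulse $G_X(s')$ of length $T-\tau$. In this step $y\equiv0$, so the state stays in $\mathcal A$.

Without Assumption 3, repeat the window $[0,\delta]$ a total of $J$ times. Let $U(X)\in\mathcal A^{2J}\cong\mathbb R^D$ list the states at the times $jT+\tau$ and $(j+1)T$, for $0\le j<J$. By (11), Lemma 1 applies with $K=\{x_0\}$.

Under Assumption 3, start from $p\in K$ and apply the admissible window $[0,\delta]$ once. Apply Lemma 1 with $U(X,p)=(x(\tau),x(T))$ and $R(X,p)=x(T)$. Since $R$ is a component of $U$, all terms in the average are equal, and so each equals $p$. Use this $p$ as the initial state. By periodicity, the same state transitions recur in every window.

Replacing $X$ by $\omega^lX$ shifts both angles by $-l\eta$. In either case we have therefore found $X$ and states $p_j,p_j'$ with the following property.

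> In window $j$, every first pulse with $s\in L$ takes $p_j$ to $p_j'$. Every second pulse with $s'\in L'$, followed by the reset, takes $p_j'$ to $p_{j+1}$.

From now on we use only windows $[s,s']$ with $s\in L$, $s'\in L'$ and $|\cos(s-s')|\le\cos\delta$. They are admissible by Lemma 4. Every sequence of them passes through the same states $p_j,p_j'$.

**Step 3: linearization.** Fix $r_0,\nu\ge0$. Take any such sequence of windows, and any $\nu$-Lipschitz path $\theta^*$ on $[0,JT]$ with $\|\theta^*(0)\|\le r_0$. Let $x_\epsilon$ be the solution for the parameter $\epsilon\theta^*$, and put $\zeta=\partial_\epsilon x_\epsilon|_{\epsilon=0}$. By Assumption 2,
$$\dot\zeta=f_x\zeta+f_y\,\phi^T\theta^*,\qquad\zeta(0)=0,\tag{12}$$
with linear resets. The coefficients are evaluated along the solution with $y\equiv0$. By Step 2, during each pulse they depend on that pulse and on $j$, but not on earlier pulses.

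For $\epsilon=0$, (3) gives $\theta(JT)=0$. Divide (3) by $\epsilon$ and let $\epsilon\downarrow0$. Since $\phi(JT)=0$, we obtain
$$\|H\zeta(JT)-\theta^*(JT)\|\le ar_0+b\nu,\qquad H=h_x(JT,p_J,0,0).\tag{13}$$
The matrix $H$ is the same for all sequences. Let $\mathcal C_j$ be the convex hull of all pairs $(\zeta(jT),\theta^*(jT))$ obtained in this way. By convexity of the norm, (13) holds throughout $\mathcal C_J$.

**Step 4: a polygon inside $\mathcal C_j$.** Define $r_{j+1}=\rho_1\rho_2r_j+\nu(T-\tau)$. We claim that
$$(0,\ r_jv(s'))\in\mathcal C_j\quad\text{for all }s'\in L'.\tag{14}$$
This is clear for $j=0$. Assume it for $j$. Fix $s'\in L'$ and take $s_\pm$ from Lemma 5-2). By Lemma 5-1), both points $(0,\rho_1r_jv(s_\pm))$ lie in $\mathcal C_j$.

Use the windows $[s_\pm,s']$. Keep $\theta^*$ constant during the first pulse, and set $\dot\theta^*=\nu v(s')$ during the second. Through (12), the first pulses act on $(\zeta,\theta^*)$ by linear maps $\Lambda_\pm$. The second pulse and the reset act by an affine map $\Lambda'$, which by Step 2 is the same for both signs. Each $\Lambda'\Lambda_\pm$ is affine and sends reachable pairs to reachable pairs, so it sends $\mathcal C_j$ into $\mathcal C_{j+1}$.

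By Lemma 4-3), $\Lambda_\pm$ fixes $(0,\rho_1r_jv(s_\pm))$. Hence $\Lambda'$ sends both of these points, and the segment between them, into $\mathcal C_{j+1}$. The segment contains $(0,\rho_1\rho_2r_jv(s'))$. Starting from this point, $\theta^*$ stays in $\ker G_X(s')$ during the second pulse, so $\zeta$ stays zero. Its image is therefore $(0,r_{j+1}v(s'))$, which proves (14).

Combining (11), (13) and (14) gives
$$ar_0+b\nu\ \ge\ r_J\ \ge\ \rho^Jr_0+\nu(T-\tau)\sum_{j<J}\rho^j .$$
This holds for every $\tau\in(0,T)$. Take $(r_0,\nu)=(1,0)$ and $(0,1)$, and let $\tau\to0$. ∎

*Remark 4.* Under Assumption 3, $\rho$ does not depend on $J$. For fixed $\kappa$ and $d_\phi=o(N^2)$, the best factor per window therefore tends to $\rho_0$ as $N\to\infty$. The best steady-state value of $b$ tends to $T(\kappa+1)/2$. Part A) also shows that the accelerated factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which momentum achieves on a fixed quadratic loss, requires
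$$d_\phi\ge\frac{N^2-1}{64}\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Remark 5.* The value $b=T\sqrt\kappa$ of (7) is within a factor of two of the best possible for $a=0$. Place short pulses $G_X(0)$ and $G_X(\delta)$ at opposite ends of each window, in alternating order. Between them, move $\theta^*$ from one of $rv(0)$ and $rv(\delta)$ to the other. Then $y\equiv0$, so $\theta(JT)=0$ and the error is $r$. The required speed tends to $2r\sin(\delta/2)/T$ as the pulses shorten. Thus every estimator has $b\ge(1-a)T\sqrt{\kappa+1}/2$.

*Remark 6.* Impulsive regressors are not essential. With $\tau=T/2$, the regressors in the proof and their derivatives are bounded independently of the estimator. The bound on $a$ is unchanged, and the bound on $b$ is halved.

## VI. Numerical Illustration

The entries below are evaluations of the theorems and involve no simulation. Take $N=200$, $m=1$ and $\kappa=\cot^2(\pi/34)\approx116.5$, so that $\rho_0\approx0.983$.

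| Integrators $d$ | Best residual after finite excitation |
|---|---|
| 200 to 9,999 | exactly $\rho_0$ |
| at most 19,898 | at least 0.965 |
| 20,300 | 0 |

Under persistent excitation and Assumptions 1–3, Theorem 2-B) applies with $M=17$ whenever $d_\phi\le312$. This range includes diagonal learning rates with one integrator per entry, combined with any number of momentum states.

| Regressor memory $d_\phi$ | Best factor per window | Best steady-state $b$ |
|---|---|---|
| 0 to 312 | exactly $\rho_0$ | exactly $T(\kappa+1)/2\approx58.7\,T$ |
| 20,100 | 0 | at most $10.8\,T$ |

## VII. Concluding Remarks

A quadratic number of integrators, as used in [1], is necessary for fast estimation. Under finite excitation, the least-squares statistics cannot be shortened by even one integrator. Under persistent excitation, smooth periodic laws with confined subquadratic regressor memory have, in high dimension, no worst-case advantage over a fixed gain.

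Theorem 2 is less complete than Theorem 1. It determines the order $N^2$ of the required memory for fixed $\kappa$, but not the exact threshold. Without Assumption 3 it covers only horizons $J<(N^2-1)/(8d_\phi)$. Finally, all the bounds are worst cases over regressors that satisfy the excitation conditions. A particular closed loop may generate only structured regressors, for which fewer integrators suffice.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* We first construct a continuous map $E:\mathbb S\times K\to V$ with three properties: its values lie in a proper real subspace, $E(\omega X,p)=\omega E(X,p)$, and $E(X,p)=0$ implies the required equalities for $U$.

For $M=2$, take $U(X,p)-U(-X,p)$ and embed $\mathbb R^D$ in $V$, using $D<2q$. For odd $M$, set
$$U_n(X,p)=\sum_{l=0}^{M-1}\omega^{-nl}U(\omega^lX,p)\in\mathbb C^D,\qquad 1\le n\le\frac{M-1}2 .$$
Then $U_n(\omega X,p)=\omega^nU_n(X,p)$. Raise each entry of $U_n$ to a positive power $n'$ with $nn'\equiv1\pmod M$. Collect the results into $E\in\mathbb C^{(M-1)D/2}$, embedded as a proper complex subspace of $V$. Since $U$ is real, $E=0$ forces all nonconstant Fourier coefficients of $l\mapsto U(\omega^lX,p)$ to vanish.

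Let $\bar R$ be the average in the statement, let $P$ be the nearest-point projection onto $K$, and take $r>\max_K\|p\|$. On the closure of $\mathcal B=\{|X|<1\}\times\{\|p\|<r\}$, define
$$\Theta(X,p)=\Big(|X|\,E\big(\tfrac X{|X|},Pp\big),\ \ p-|X|\,\bar R\big(\tfrac X{|X|},Pp\big)\Big),\qquad\Theta(0,p)=(0,p).$$
This map is continuous and commutes with $(X,p)\mapsto(\omega X,p)$. It has no zero with $\|p\|=r$. A zero with $|X|=1$ has $p=\bar R\in K$, and proves the lemma.

Suppose there is no such zero. Then the Brouwer degree of $\Theta$ on $\mathcal B$ at the origin is defined. It is zero, because the image lies in a proper subspace. Now use the standard congruence [22]: if a map commutes with a linear action of a group of prime order $M$ and has no zero on the boundary of a bounded invariant open set, its degree is congruent modulo $M$ to that of its restriction to the fixed subspace. Here the fixed subspace is $X=0$, where $\Theta$ is the identity. This gives $0\equiv1\pmod M$, a contradiction. ∎

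*Proof of Lemma 2.* 1) The matrix $\Omega$ is symmetric and $Z=\Omega\theta^*$. Hence $\tilde\theta=-e^{-t}(\Omega+e^{-t}I)^{-1}\theta^*$, which tends to zero under finite excitation.

2) Write $\Omega(s,t)=\int_s^t\phi\phi^T$. For $t\ge T$ we have $\tilde\theta=-(I-\Omega(0,T)/c)\theta^*$, and $\|I-\Omega(0,T)/c\|\le\rho_0$.

3) On the window $[t_0,t_1]$, exchanging the order of integration gives
$$\tilde\theta(t_1)=\Big(I-\frac{\Omega(t_0,t_1)}c\Big)\tilde\theta(t_0)-\int_{t_0}^{t_1}\Big(I-\frac{\Omega(s,t_1)}c\Big)\dot\theta^*(s)\,ds .$$
Since $0\le\Omega(s,t_1)\le2cI$, we get $\|\tilde\theta(t_1)\|\le\rho_0\|\tilde\theta(t_0)\|+T\nu$. Iterating proves the claim.

4) With $\Omega=\Omega(t_0,t_1)$ and $\Omega_s=\Omega(t_0,s)$, we have $\tilde\theta(t_1)=-\int_{t_0}^{t_1}\Omega^{-1}\Omega_s\dot\theta^*(s)\,ds$. Since $\Omega_s^2\le\beta\Omega_s\le\beta\Omega$, it follows that $\Omega^{-1}\Omega_s^2\Omega^{-1}\le\kappa I$. So $\|\Omega^{-1}\Omega_s\|\le\sqrt\kappa$. ∎

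*Proof of Lemma 3.* Let $G'\ge0$ satisfy $G'(\theta_1-\theta_2)=0$. Continue both experiments with the pulse $G'$ on $[T/2,T]$, and with $\phi=0$ afterwards. From time $T/2$ on they have the same state and the same data, and hence the same estimate. In at least one of them, $\limsup\|\tilde\theta\|\ge\|\theta_1-\theta_2\|/2$. This proves 2).

For 1), let $G'$ be the orthogonal projection whose kernel is the column space of $\theta_1-\theta_2$. Then $\ker(G_i+G')=\ker G_i\cap\ker G'=\{0\}$, so both regressors are FE. ∎

*Proof of Lemma 4.* The map $X\mapsto Q_X$ is real linear, and $\|Q_X\|\le|X|$. This gives 1). Next, $G_X(s)+G_X(s')=c(I-Q_{\lambda X})$ with $\lambda=(e^{-2is}+e^{-2is'})/2$. Since $|\lambda|=|\cos(s-s')|$, 2) follows.

For 3), take a unit vector $z$ attaining $|X|$ and adjust its phase so that $z^TXz=1$. The vectors $v_1=z$ and $v_2=iz$ are orthonormal in $\mathbb R^N$, and $v(s)=e^{is}z$. The quadratic form of $G_X(s)$ vanishes at $v(s)$. Since $G_X(s)\ge0$, this vector lies in its kernel. ∎

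*Proof of Lemma 5.* If $\gamma_1,\gamma_2\ge0$ and $\gamma_1+\gamma_2<\pi$, the chord from $v(s-\gamma_1)$ to $v(s+\gamma_2)$ contains $\ell(\gamma_1,\gamma_2)v(s)$, where
$$\ell(\gamma_1,\gamma_2)=\cos\frac{\gamma_1+\gamma_2}2\Big/\cos\frac{\gamma_1-\gamma_2}2 .$$

1) Let $\delta_1\in[0,\eta)$ be the remainder of $\delta$ modulo $\eta$, so that $\delta_1\le\delta$. For $s\in L$, both $s+\delta_1$ and $s+\delta_1-\eta$ lie in $L'$. We may take
$$\rho_1=\ell(\eta-\delta_1,\delta_1)=\frac1{\cos\delta_1+\mu\sin\delta_1}\ge\frac1{1+\mu\sin\delta}.$$

2) Choose $\delta_2\in[\delta,\delta+\eta)$ with $\delta+\delta_2\in L$. Put $s_-=s'-\delta$ and $s_+=s'+\delta_2$, which lie in $L$. The hypothesis says that $\delta+\eta/2<\pi/2$. Hence $\delta\le\delta_2<\pi-\delta$, and $|\cos\delta_2|\le\cos\delta$. We may take
$$\rho_2=\ell(\delta,\delta_2)=\cos\delta-\sin\delta\tan\frac{\delta_2-\delta}2\ge\cos\delta-\mu\sin\delta>0 .$$

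3) Multiplying gives $\rho_1\rho_2\ge(\cos\delta-\mu\sin\delta)(1-\mu\sin\delta)\ge\cos\delta-2\mu\sin\delta$. If $\delta=\eta$, then $\delta_1=0$ and $\delta_2=\delta$, so $\rho_1=1$ and $\rho_2=\cos\delta$. ∎
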